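# Finding Minimal Accurate Refinements at the Optimal Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent that predicts only some features of its observations may have to refine the partition induced by those features before its predictions become accurate. Talvitie, Wolfe & Singh (2008) showed that, in a system of linear dimension $n$, a minimal accurate refinement can be found from histories of length less than $n^2$ and tests of length at most $n$. We show that histories of length less than $n$ and tests of length at most $d$ suffice, given a bound $d\le n$ on the dimension of some accurate refinement. The choice $d=n$ is always valid. The total length $n+d-1$ is exactly optimal for all $2\le d\le n$. It can be about half the length needed to identify the system, or even to verify the answer. When every history is possible, total length $d^2$ suffices whatever the value of $n$. Our results assume exact predictions of arbitrary tests, and they bound lengths rather than running time.

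## 1 Introduction and Preliminaries

An incomplete model is useful when it answers the agent's questions correctly and is much smaller than the environment. Talvitie, Wolfe & Singh (2008) asked how far ahead an agent must look to find such a model by aggregating observations. Their answer is quadratic in the dimension of the environment. We determine the exact worst-case answer, which is linear in both the dimension of the environment and that of the model sought.

Fix finite sets $\mathcal A$ of actions and $\mathcal O$ of observations. Histories and tests are words over $\mathcal A\times\mathcal O$. A *system* assigns to each word $w$ the probability $p(w)$ of its observations given its actions. Thus $p\ge0$, $p(\emptyset)=1$, and $\sum_o p(wao)=p(w)$ for all $w$ and $a$. A history $h$ is *possible* if $p(h)>0$, and the *prediction* of a test $t$ at such a history is $p(t|h)=p(ht)/p(h)$. A system with one action is *uncontrolled*, and we then omit the action.

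The *data of horizon $L$* are the numbers $p(w)$ with $|w|\le L$. By the chain rule, for $j\ge1$, the predictions with histories of length at most $i$ and tests of length at most $j$ carry the same information as the data of horizon $i+j$. We assume throughout that data and arithmetic are exact.

### 1.1 Linear Dimension

The *rank* of a real function $f$ on words is the rank of the infinite matrix $[f(uv)]_{u,v}$. The *linear dimension* of a system is the rank of $p$. Deleting zero rows and rescaling the others turns this matrix into the system dynamics matrix of Singh, James & Rudary (2004), so the definitions agree.

A *representation* of $f$ of size $r$ consists of a row vector $\alpha$, an $r\times r$ matrix $M_\sigma$ for each letter $\sigma$, and a column vector $\beta$, such that
$$f(w)=\alpha M_w\beta,\qquad M_{\sigma_1\cdots\sigma_k}=M_{\sigma_1}\cdots M_{\sigma_k}.$$
We use the classical fact that $f$ has rank at most $r$ if and only if it has a representation of size $r$ (Carlyle & Paz 1971; Fliess 1974). In particular, a system generated by $r$ hidden states has linear dimension at most $r$.

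### 1.2 Observation Aggregation

Let $P$ be a partition of $\mathcal O$. A *$P$-history* $H$ is a word over $\mathcal A\times P$, identified with the set of histories it contains. We write $[h]_P$ for the $P$-history containing $h$. The *aggregate system* is $p_P(H)=p(H)=\sum_{h\in H}p(h)$, and $\dim P$ denotes its linear dimension. Merging blocks corresponds to adding their matrices in a representation. Hence coarsening a partition never increases its dimension, and $\dim P$ is at most the linear dimension of $p$.

A *partition of interest* $\hat{\mathcal O}$ is given. Words $T$ over $\mathcal A\times\hat{\mathcal O}$ are the *tests of interest*, and their probabilities are also defined by summation. A *refinement* always means a refinement of $\hat{\mathcal O}$. If $P$ is a refinement and $(\alpha,M,\beta)$ represents $p_P$, then
$$p(HT)=\alpha M_HM_T\beta,\quad\text{where } M_{aO}=\sum_{B\in P,\ B\subseteq O}M_{aB}\ \text{ for } O\in\hat{\mathcal O}.\tag{1}$$

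**Definition 1** (Talvitie, Wolfe & Singh 2008). *A refinement $P$ is* accurate *if $p(T|h)=p(T|[h]_P)$ for every possible history $h$ and every test of interest $T$. It is a* minimal accurate refinement *if, in addition, no strictly coarser refinement is accurate.*

Since $p(T|H)$ is a weighted average of the $p(T|h)$, accuracy says exactly that possible histories in the same $P$-history have the same predictions of interest. The partition into singletons is always accurate.

### 1.3 Main Theorem

**Theorem 1.** *Let $1\le d\le n$. Consider the systems of linear dimension at most $n$ in which some accurate refinement of $\hat{\mathcal O}$ has dimension at most $d$.*

*(a) Given $n$ and $d$, a minimal accurate refinement of any such system can be found from the data of horizon $n+d-1$. In particular, histories of length less than $n$ and tests of length at most $d$ suffice. The refinement found has the least dimension of all accurate refinements, and a representation of its aggregate system is found with it.*

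*(b) If $d\ge2$, no procedure can find a minimal accurate refinement of every such system from the data of horizon $n+d-2$. This holds even for uncontrolled systems with six observations.*

Every system of linear dimension $n$ qualifies with $d=n$, so part (a) contains the main theorem of Talvitie et al. The case $d=1$ needs no data: predictions of interest then do not depend on history, and $\hat{\mathcal O}$ is accurate.

**Example:** For their machine maintenance domain, Talvitie et al. report $n=1024$ and an accurate refinement with $d=22$. Their bound on history length exceeds one million. Theorem 1 needs history and test together to have length at most 1045.

Section 4 gives a second bound that does not involve $n$. It equals $d^2$ when every history is possible.

## 2 Relationship to Verification and Realization

The algorithm of Talvitie et al. searches for two histories that are aggregated together but disagree on a test of interest. Their Theorem 4 shows that such a search can require histories of length about $n^2/2$, so a linear bound needs a different method. Ours reads predictions of primitive tests, whereas their one-pass algorithm needs only tests of interest. We know of no later improvement to their bound. Soni & Singh (2007) and Wolfe (2010) study related homomorphism criteria for observation abstraction.

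The strongest general baseline we know comes from realization theory. A system of linear dimension $n$ is determined by its data of horizon $2n-1$ (Paz 1971; Carlyle & Paz 1971). One can therefore reconstruct the complete system and do the search inside it. This gives the horizon in the case $d=n$ of Theorem 1(a), and we claim no novelty for that case. Shorter reconstruction horizons are known for generic hidden Markov models (Huang et al. 2016) and for synchronizing unifilar generators (Wieczyński 2026). Those results restrict the class of systems and still identify the whole system.

For small $d$, Theorem 1 is beyond the reach of reconstruction. It is also beyond the reach of any method that decides the accuracy of each candidate separately without using the assumption on $d$, as we now show.

**Theorem 2.** *For every $n\ge3$ there are two systems of linear dimension at most $n$ with the same data of horizon $2n-5$, such that $\dim\hat{\mathcal O}=2$ in both, but $\hat{\mathcal O}$ is accurate only in the first.*

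*Proof.* Let $m=n-2$ and $\hat{\mathcal O}=\{\{x,z\},\{y\}\}$. The hidden states are $1,\dots,m,\top,\bot$, and the initial state is 1. There are three actions.

- *Step* moves each state $i<m$ to $i+1$ and fixes the other states. It emits $z$ when taken in state $m$, and $x$ otherwise.
- *Probe* fixes the state. It emits $y$ in $\top$, and $x$ otherwise.
- *Flip* emits $x$ and moves to $\top$ or $\bot$ with equal probability. In the second system only, a flip in state $m$ moves instead to $\top$ or $1$ with equal probability.

In both systems, lumping the states other than $\top$ gives a two-state model of the aggregate system. Predictions of interest depend only on the probability of $\top$, and they are not constant. So $\dim\hat{\mathcal O}=2$.

In the first system that probability is 0 before any flip. After a flip it is $1/2$ until a probe reveals whether the state is $\top$. It is thus a function of the $\hat{\mathcal O}$-history, and $\hat{\mathcal O}$ is accurate. In the second system, take $m-1$ steps, a flip, and $m$ more steps. The last observation is $x$ or $z$ according to whether the state is $\top$, so $\hat{\mathcal O}$ is not accurate.

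Finally, run both systems with the same actions and coin tosses. They coincide until a flip is taken in state $m$, which happens at time $m$ or later. From then on they are in $\top$ at the same times, so their observations differ only when the second system emits $z$. That takes at least $m$ further actions. Hence they agree through time $2m-1=2n-5$. □

For the first system, Theorem 1 finds the answer at horizon $n+1$, although the answer cannot be verified at horizon $2n-5$. This also shows that the bound $d$ is a real assumption, which the data need not confirm.

The idea of the proof is to compare candidates with one another. A statistic is sufficient exactly when it loses nothing in prediction risk. This principle is classical (Blackwell 1953), and it has been used for feature learning (van Rooyen & Williamson 2015). Jiang, Kulesza & Singh (2015) study statistical selection among candidate abstractions. Our observation is that *differences* in risk between small candidates can be computed from their aggregate systems alone, at all lengths, while the primitive system remains unknown.

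## 3 Finding an Accurate Refinement

We first recover every aggregate system of dimension at most $d$. We then bound the length at which an inaccurate one must make an error, and use that bound to rank them.

### 3.1 Recovering Small Aggregate Systems

The three lemmas of this section are standard (Paz 1971; Carlyle & Paz 1971; Tzeng 1992). We prove them in the form we need.

**Lemma 1.** *Let $\alpha\ne0$ be a row vector in $\mathbb R^r$, and let $Z$ be the span of all vectors $\alpha M_w$.*

*(a) $Z$ is spanned by the $\alpha M_w$ with $|w|<\dim Z$.*

*(b) If $Z$ does not annihilate a $\kappa$-dimensional space $U$ of column vectors, then some $\alpha M_w$ with $|w|\le r-\kappa$ does not annihilate $U$.*

*The same holds with rows and columns exchanged.*

*Proof.* Let $Z_k$ be the span of the $\alpha M_w$ with $|w|\le k$. Since $Z_{k+1}=Z_0+\sum_\sigma Z_kM_\sigma$, the chain grows strictly until it reaches $Z$. So either $Z_k=Z$ or $\dim Z_k\ge k+1$, which gives (a). If $Z_{r-\kappa}$ annihilated $U$, its dimension would be at most $r-\kappa$, and it would equal $Z$. This gives (b). □

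**Lemma 2.** *Two functions of ranks at most $n$ and $d$ that agree on all words of length at most $n+d-1$ are equal.*

*Proof.* Their difference has a block-diagonal representation of size $n+d$. If the difference is nonzero, apply Lemma 1(b) with $U$ spanned by the final vector. □

**Lemma 3.** *Suppose $d\le n$ and the system has linear dimension at most $n$. For each partition $P$, the data of horizon $n+d-1$ determine whether $\dim P\le d$. If so, they yield a representation of $p_P$ of size $\dim P$.*

*Proof.* Put $f=p_P$. Its values on words of length at most $n+d-1$ are sums of the data. Let $r$ be the rank of the finite matrix $[f(uv)]_{|u|,|v|<d}$, and reject if $r>d$. Otherwise choose an invertible $r\times r$ submatrix $F=[f(u_iv_j)]$ and set
$$\alpha'=[f(v_j)]_j\,F^{-1},\qquad M'_\sigma=[f(u_i\sigma v_j)]_{i,j}\,F^{-1},\qquad \beta'=[f(u_i)]_i.$$
Only words of length at most $2d-1\le n+d-1$ occur here. Accept if this representation reproduces $f$ on all words of length at most $n+d-1$.

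If we accept, it represents $f$ by Lemma 2, and $\dim P=r\le d$.

Conversely, suppose $\dim P\le d$, and take a representation $(\alpha,M,\beta)$ of size $\dim P$. The vectors $\alpha M_u$ span the whole space, as do the vectors $M_v\beta$, since otherwise the rank would be smaller. By Lemma 1(a), words of length less than $d$ suffice for both spans. So $r=\dim P$ and $F=XY$, where the invertible matrices $X$ and $Y$ have rows $\alpha M_{u_i}$ and columns $M_{v_j}\beta$. Then $(\alpha',M'_\sigma,\beta')=(\alpha X^{-1},XM_\sigma X^{-1},X\beta)$ represents $f$, and we accept. □

### 3.2 Bounding the Length of an Error

The next lemma develops the product construction of Talvitie et al. It allows two different functions and bounds history and test length jointly.

**Lemma 4.** *Let $\Gamma$ and $\Delta$ be disjoint alphabets. Let $f$ and $g$ be functions on words over $\Gamma\cup\Delta$, with representations $(\alpha,M,\beta)$ and $(\alpha',M',\beta')$ of sizes $r$ and $r'$. Let $G$ be the span of the pairs $(M_v\beta,M'_v\beta')$, $v\in\Delta^*$. If*
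$$D(u,v)=f(uv)g(u)-f(u)g(uv)$$
*is nonzero for some $u\in\Gamma^*$ and $v\in\Delta^*$, then it is nonzero for some such pair with $|v|<\dim G$ and $|u|+|v|\le rr'$.*

*Proof.* Since $D$ is not identically zero, $\alpha,\alpha',\beta,\beta'$ are nonzero. Define $\Phi(\xi,\xi')=\xi\otimes\beta'-\beta\otimes\xi'$. Its kernel is the line spanned by $(\beta,\beta')$, which lies in $G$. So $U=\Phi(G)$ has dimension $\kappa=\dim G-1$. We have
$$D(u,v)=(\alpha\otimes\alpha')(M_u\otimes M'_u)\,\Phi(M_v\beta,M'_v\beta').$$
Apply Lemma 1(b) to the matrices $M_\sigma\otimes M'_\sigma$, $\sigma\in\Gamma$. It gives a word $u$ with $|u|\le rr'-\kappa$ such that $(\alpha\otimes\alpha')(M_u\otimes M'_u)$ does not annihilate $U$. By Lemma 1(a), $G$ is spanned by the pairs with $|v|\le\kappa$. One of these has $D(u,v)\ne0$. □

Define the *error* of a refinement $P$ by
$$E(P)=\sum_{|h|+|T|\le nd}p(h)\,\big(p(T|h)-p(T|[h]_P)\big)^2,$$
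where $h$ ranges over possible histories and $T$ over tests of interest.

**Lemma 5.** *Suppose the system has linear dimension at most $n$, and $P$ is a refinement with $\dim P\le d$. Then $P$ is accurate if and only if $E(P)=0$.*

*Proof.* An accurate refinement clearly has zero error. For the converse, take $\Gamma=\mathcal A\times\mathcal O$, and let $\Delta$ be a disjoint copy of $\mathcal A\times\hat{\mathcal O}$.

A representation of $p$, extended to $\Delta$ as in (1), gives a function with $f(hT)=p(hT)$ and size at most $n$. A representation of $p_P$ gives a function with $g(hT)=p([h]_PT)$ and size at most $d$: assign to the letter $ao$ the matrix of the block containing $o$, and again use (1) on $\Delta$.

If $h$ is impossible, then $D(h,T)=0$. If $h$ is possible, then
$$D(h,T)=p(h)\,p([h]_P)\,\big(p(T|h)-p(T|[h]_P)\big).$$
So if $P$ is inaccurate, Lemma 4 gives a positive term in $E(P)$. □

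### 3.3 Scoring Algorithm

We cannot compute $E(P)$, since it involves primitive histories far beyond the horizon. Consider instead the *score*
$$S(P)=\sum_{|H|+|T|\le nd}\frac{p(HT)^2}{p(H)},$$
where $H$ ranges over $P$-histories with $p(H)>0$. By (1), the score can be computed from a representation of $p_P$ alone.

**Lemma 6.** *The sum $E(P)+S(P)$ is the same for all refinements $P$.*

*Proof.* Fix $H$ with $p(H)>0$ and fix $T$. Summing over possible $h\in H$, we have $\sum_h p(h)p(T|h)=p(HT)=p(H)p(T|H)$. Expanding the square gives
$$\sum_h p(h)\big(p(T|h)-p(T|H)\big)^2=\sum_h p(h)p(T|h)^2-\frac{p(HT)^2}{p(H)}.$$
Now sum over $H$ and $T$ to obtain
$$E(P)+S(P)=\sum_{|h|+|T|\le nd}p(h)p(T|h)^2.$$
The right side does not involve $P$. □

The algorithm has three steps.

1. Use Lemma 3 to list the refinements of dimension at most $d$, each with a representation of its aggregate system. Call these the *candidates*.
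2. Compute the score of each candidate from its representation, and retain those with the largest score.
3. Among these, retain the ones of least dimension, and return one with the fewest blocks.

*Proof of Theorem 1(a).* Only step 1 reads the data, and it uses horizon $n+d-1$. By Lemma 6, step 2 retains the candidates of least error. Some candidate is accurate by assumption, so the least error is zero. By Lemma 5, step 2 therefore retains exactly the accurate refinements of dimension at most $d$.

It follows that the output $P$ is accurate and has the least dimension of all accurate refinements. A strictly coarser accurate refinement would have no larger dimension and fewer blocks, contradicting step 3. So $P$ is minimal. □

The agent need not know the smallest valid $d$. With data of horizon $L\ge n$, it can run the algorithm with $d=\min\{n,L-n+1\}$, and the output is correct as soon as this value is valid. If $d$ is too small but there is at least one candidate, Lemma 6 shows that the output still has the least error $E$ among refinements of dimension at most $d$.

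The algorithm enumerates partitions and sums over long words inside the candidate models, so we make no claim of computational efficiency.

### 3.4 Optimality of the Horizon

The construction uses a chain of states, in the manner of Moore (1956). Two observations first become possible at time $n$, and it takes $d-1$ more steps to learn what they mean.

*Proof of Theorem 1(b).* Let $\hat{\mathcal O}=\{\{x\},X\}$ with $X=\{e,b,c,b',c'\}$. We define two uncontrolled systems on states $1,\dots,n$, both starting in state 1.

- A state $i<d$ emits $x$ and moves to $i+1$.
- A state $i$ with $d\le i<n$ emits $e$, $b$ or $c$, each with probability $1/3$, and moves to $i+1$, $1$ or $2$, respectively.
- State $n$ emits $e$ with probability $1/3$ and stays. It emits each of $b,c,b',c'$ with probability $1/6$. The observation $b$ leads to state 1 and $c$ leads to state 2.

In the first system, $b'$ leads to 1 and $c'$ to 2. In the second, $b'$ leads to 2 and $c'$ to 1. Both have linear dimension at most $n$.

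*The data agree.* The systems coincide up to and including the first primed observation, which occurs at time $n$ or later. They are then in states 1 and 2 in some order. From either state, the next $d-2$ observations are certainly $x$. So the data of horizon $n+d-2$ are the same.

*The answers differ.* Call $\min\{i,d\}$ the *level* of state $i$. In either system, each observation in $X$ leads to a fixed level, namely $1$, $2$ or $d$. Let $P^*$ consist of $\{x\}$ and the classes of $X$ that lead to the same level.

The probability of each block of $P^*$, and the level that follows it, depend only on the current level. Consequently $\dim P^*\le d$, the level is a function of the $P^*$-history, and predictions of interest depend only on the level. So $P^*$ is accurate, and both systems satisfy the hypotheses of the theorem.

Different levels have different predictions of interest, since from level $j$ the first observation in $X$ comes after exactly $d-j$ copies of $x$. The history $x^{d-1}e^{n-d}$ reaches state $n$, where every member of $X$ is possible. Any accurate refinement must therefore separate members of $X$ that lead to different levels. That is, it refines $P^*$. Hence $P^*$ is the unique minimal accurate refinement.

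This partition joins $b$ with $b'$ in the first system and separates them in the second. No output is correct for both. □

## 4 Horizons Independent of the Primitive Dimension

The lower bound above depends on observations that are impossible for a long time. We now show that $n$ can be removed when the set of possible histories is simple.

Define the *support dimension* of a system to be the least linear dimension of any system with the same possible histories. It is 1 when every history is possible. It is at most $|\mathcal O|+1$ when the set of possible next observations depends only on the action and the previous observation. Both bounds follow by choosing uniformly among the possible observations.

**Theorem 3.** *Suppose a system, whose linear dimension may be infinite, has support dimension at most $s$ and an accurate refinement of dimension at most $d$. For every inaccurate refinement $P$, there are possible histories $h,h'$ in one $P$-history and a test of interest $T$ such that*
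$$p(T|h)\ne p(T|h'),\qquad |T|<d,\qquad |h|+|T|\le (sd)^2.$$
*Hence, given $s$ and $d$, all minimal accurate refinements can be found from the data of horizon $(sd)^2$.*

*Proof.* Let $q$ be a system with the same possible histories as $p$ and a representation $(\gamma,K,\eta)$ of size $s$. Let $P^*$ be an accurate refinement whose aggregate system has a representation $(\alpha,M,\beta)$ of size $d$. In this proof, brackets denote $P^*$-classes.

Let $\Gamma$ consist of the triples $(a,o,o')$ with $o$ and $o'$ in one block of $P$. A word $u\in\Gamma^*$ is then a pair $(h,h')$ in one $P$-history. Let $\Delta=\mathcal A\times\hat{\mathcal O}$. Define $f$ by the initial vector $\gamma\otimes\alpha$, the final vector $\eta\otimes\beta$, and the matrices
$$(a,o,o')\mapsto K_{ao}\otimes M_{a[o]},\qquad aO\mapsto I\otimes M_{aO}.$$
Define $g$ in the same way, using $o'$ in place of $o$. Then $f(uT)=q(h)p([h]T)$ and $g(uT)=q(h')p([h']T)$.

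If $h$ or $h'$ is impossible, then $D(u,T)=0$. Otherwise, the accuracy of $P^*$ gives
$$D(u,T)=q(h)\,q(h')\,p([h])\,p([h'])\,\big(p(T|h)-p(T|h')\big),$$
and the first four factors are positive. Since $P$ is inaccurate, $D$ is not identically zero.

Both representations have size $sd$. The space $G$ is spanned by pairs $(\eta\otimes M_T\beta,\ \eta\otimes M_T\beta)$, so $\dim G\le d$. Lemma 4 gives the stated bounds. Checking all such $h,h',T$ decides the accuracy of every refinement. □

When every history is possible, Theorems 1 and 3 together give horizon $\min\{n+d-1,\ d^2\}$. This has the right order.

**Theorem 4.** *Let $5\le d\le n$, and put*
$$k=\lfloor(d-3)/2\rfloor,\qquad N=\min\{n-k-3,\ k^2+k-1\}.$$
*Consider the systems that satisfy the hypotheses of Theorem 1 and in which every history is possible. No procedure finds a minimal accurate refinement of all of them from the data of horizon $N$. The optimal horizon for this class is therefore $\Theta(\min\{n,d^2\})$.*

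*Proof.* The systems are uncontrolled, with $\hat{\mathcal O}=\{\{x\},\{b,c\},\{0\},\{1\}\}$. Let $\psi(v)$ be $1$ if $v$ begins with the observation 1, $-1$ if it begins with 0, and $0$ otherwise. For sets $I,J$ of nonnegative integers, define
$$\phi_I(x^jbv)=1,\quad \phi_I(x^jcv)=-1\quad(j\in I),\qquad \chi_J(x^jbv)=\chi_J(x^jcv)=\psi(v)\quad(j\in J).$$
Here $v$ is any word, and both functions are zero on all other words. Each function vanishes at the empty word and equals the average of its values on the five one-letter extensions. So
$$p(w)=5^{-|w|}\Big(1+\tfrac13\phi_I(w)+\tfrac13\chi_J(w)\Big)$$
is a system in which every history is possible.

*Accuracy.* The future is uniform after every history not of the form $x^j$, $x^jb$ or $x^jc$. The history $x^j$ is alone in its $\hat{\mathcal O}$-history. After $x^jb$ and $x^jc$, respectively, a test $v$ has prediction
$$5^{-|v|}\Big(1+\frac{\mathbf 1_J(j)\,\psi(v)}{3\pm\mathbf 1_I(j)}\Big).$$
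Thus $\hat{\mathcal O}$ is accurate if and only if $I\cap J=\emptyset$.

Take $J=\{j: k+1\text{ divides }j+1\}$ in both systems. In the first, take $I=\{j:k\text{ divides }j+1\}$. In the second, keep only the elements of this set that are less than $N$. The data of horizon $N$ agree. The least element of $I\cap J$ in the first system is $k^2+k-1\ge N$, so $\hat{\mathcal O}$ is accurate only in the second. The unique minimal accurate refinements are therefore the partition into singletons and $\hat{\mathcal O}$, respectively.

*Dimensions.* Factors that are products of positive weights of the letters do not affect rank, so we omit $5^{-|w|}$. Each row of the resulting matrix lies in the span of:

- the constant function and $\psi$;
- the functions $v\mapsto\chi_J(x^jv)$, of which there are $k+1$;
- the functions $v\mapsto\phi_I(x^jv)$, of which at most $k$ in the first system and at most $N$ in the second are distinct and nonzero.

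The linear dimensions are thus at most $2k+3\le d$ and $N+k+3\le n$, respectively. Aggregating $b$ with $c$ cancels $\phi_I$, so $\dim\hat{\mathcal O}\le k+3\le d$. Both systems satisfy the hypotheses, and no output is correct for both.

Finally, $n-k-3\ge(n-3)/2$ and $k^2+k-1=\Omega(d^2)$. Together with Theorems 1 and 3, this gives the stated order. □

## 5 Conclusions

Given bounds $n$ on the dimension of the environment and $d\ge2$ on that of an accurate incomplete model, the worst-case horizon for finding a minimal accurate refinement is exactly $n+d-1$. The agent can reach it by recovering only small aggregate models and comparing their scores. If every history is possible, the horizon can be bounded in terms of $d$ alone.

Two questions remain open here. One is whether the horizon $n+d-1$ can be attained without enumerating partitions. The other is what conditioning assumptions allow the exact rank test of Lemma 3 to be replaced by a test on sampled data.

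## A Single-Step Violations

Talvitie et al. reduce their search to pairs of histories that differ in one observation. Their Lemma 3 asserts that this yields an accurate refinement whenever every two observations can follow a common history and action. That assertion needs a further hypothesis, because the histories interpolating between a given pair may be impossible.

For example, let $\hat{\mathcal O}=\{\{b,c\},\{0\},\{1\}\}$. An uncontrolled system emits one of $bb00$, $bb11$, $cc01$, $cc10$ uniformly at random, and then independent uniform observations. Every two observations can follow a common history.

Two possible histories that differ in a single exchange of $b$ and $c$ are either the histories $b$ and $c$ themselves, or they differ after time 4. In both cases their predictions of interest agree. Yet $bb0$ and $cc0$ predict different next observations, so $\hat{\mathcal O}$ is inaccurate.

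The bound in their main theorem survives, since one can compare arbitrary pairs of histories instead. None of our proofs uses the single-step reduction.
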